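# Dynamic Optimization with Integral Penalties and Barriers: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the order-of-convergence theorem of Neuenhofen and Kerrigan for the penalty-barrier finite element method. The proof compares the numerical solution with one explicit trial function, obtained by shifting a best approximation upwards on each element. It needs no optimality condition, no continuity estimate for the barrier and no quasi-uniformity of the mesh. The theorem prescribes the penalty and barrier parameters only up to constant factors, and we take its assumptions to hold for each such choice. We also determine exactly when it suffices to assume them for a single choice.

## 1 Introduction

### 1.1 The Dynamic Optimization Problem

Let $\Omega$ be a bounded open interval and $t_1,\dots,t_M\in\overline\Omega$. We consider

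$$
\begin{aligned}
\min_{x=(y,z)\in\mathcal X}\quad & F(x):=\int_\Omega f(\dot y(t),y(t),z(t),t)\,\mathrm dt\\
\text{subject to}\quad & b(y(t_1),\dots,y(t_M))=0,\\
& c(\dot y(t),y(t),z(t),t)=0,\quad z(t)\ge0\quad\text{for a.e. }t\in\Omega,
\end{aligned}
\tag{DOP}
$$

over $\mathcal X:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$, and write $x^\star$ for a global minimizer. The penalty-barrier finite element method (PBF) of Neuenhofen and Kerrigan [1] replaces the constraints by

$$
r(x):=\int_\Omega\|c(\dot y,y,z,t)\|_2^2\,\mathrm dt+\|b(y(t_1),\dots,y(t_M))\|_2^2,
\qquad
\Gamma(x):=-\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}\,\mathrm dt .
$$

With

$$
F_\omega:=F+\frac{r}{2\omega},\qquad F_{\omega,\tau}:=F_\omega+\tau\,\Gamma,
$$

it minimizes $F_{\omega,\tau}$ over piecewise polynomials on a mesh of size $h$. The quality of a numerical solution $x_h$ is measured by

$$
g_{\rm opt}:=\max\{0,F(x_h)-F(x^\star)\},\qquad r_{\rm feas}:=r(x_h).
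$$

The main result of [1], Theorem 3 there, gives a rate at which both quantities tend to zero, although $f,c,b$ need not be differentiable.

### 1.2 Contributions

We prove this result as Theorem 1 below. The argument in [1] passes through six lemmas, three propositions and two intermediate theorems. At its center is a Lipschitz estimate for $F_{\omega,\tau}$ on a small ball around its minimizer. That estimate rests on an Euler–Lagrange equation, an $L^\infty$–$L^2$ inverse inequality and quasi-uniformity of the mesh.

We replace this chain by three observations.

- The function $\sqrt r$ is Lipschitz continuous. A perturbation of size $\omega$ therefore costs only $\mathcal O(\omega)$, provided that the weight of the penalty is halved (Lemma 1).
- The functional $F_{\omega,\tau}$ is affine in $\tau$. The barrier can therefore be removed by comparison with one fixed penalty-barrier problem (Lemma 2).
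- A bounded piecewise polynomial within $L^2$-distance $e$ of a nonnegative function becomes nonnegative after a correction of size $\mathcal O(\sqrt e)$ (Lemma 3).

The proof also avoids two steps of [1] that are not justified as written. The proof of Proposition 3 there applies the inverse inequality to a difference that is not a piecewise polynomial. The proof of Theorem 2 there uses an $L^\infty$ bound on the numerical solution that is not among the assumptions.

The first of these points bears on how the assumptions must be read. We explain this in Section 1.5 and settle it in Section 3.4.

### 1.3 Literature on Penalty-Barrier Transcription and Positive Approximation

Integral penalties go back to Courant [5] and were developed for optimal control in [6, 7]. Comparing a penalized minimizer with an exact solution, and comparing different parameter values with one another, are classical techniques [8]. Bounding a discrete minimum by its value at a trial function is the principle behind Céa's lemma [9].

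The closest work is [1], from which we take the method, the assumptions and the theorem. Its precursor [2] uses a Lipschitz estimate on a small ball together with local convexity. The paper [3] summarizes the result and refers to [1] for the proof. Chapter 11 of the thesis [4] is based on [1]. Part V of that thesis analyzes a different scheme, the quadrature penalty method, under an approximability assumption on the exact minimizer. We know of no shorter published proof for PBF.

Restoring bounds by an affine correction of a polynomial is a known device; see Zhang and Shu [10], Després [11], and Kirby and Shapero [12, Thm. 2]. The last two estimate the correction by the uniform approximation error, which our assumptions do not control. In $L^p$, positivity can reduce the order of approximation [13]. Lemma 3 bounds this loss by applying the usual proof of Agmon's inequality [14] to the negative part of a polynomial.

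### 1.4 Notation

We write $\|\cdot\|$ for the Hilbert norm of $\mathcal X$, $z_w$ for the $z$-part of $w\in\mathcal X$, and $\mathbf 1$ for the vector of ones. Inequalities between functions hold componentwise almost everywhere. We set $\Gamma(x)=+\infty$ unless $z>0$. Since $\log z\le z$, we always have $\Gamma(x)>-\infty$.

Asymptotic statements refer to $h\to0$. Thus $A\le B+\mathcal O(\omega)$ means $A\le B+C\omega$ for small $h$, and $A\asymp B$ means that $A/B$ lies between two positive constants.

Fix a degree $p\in\mathbb N_0$ and numbers $\ell>0$ and $0<\zeta<1$, and put

$$
\nu:=\ell/2,\qquad \eta:=(1-\zeta)\nu .
$$

A choice of parameters $\omega=\omega(h)$, $\tau=\tau(h)$ is *admissible* if $\omega\asymp h^\eta$ and $\tau\asymp h^\nu$. This is the choice in [1], which writes $\mathcal O$ but uses the bounds in both directions.

### 1.5 Assumptions

Let $x^\star_\omega$ minimize $F_\omega$ subject to $z\ge0$, and let $x^\star_{\omega,\tau}$ minimize $F_{\omega,\tau}$ over $\mathcal X$. The finite element space $\mathcal X_{h,p}$ is defined in Section 3.1. The assumptions of [1] are as follows.

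- **(A.1)** (DOP) has a global minimizer $x^\star$.
- **(A.2)** On $\{z\ge0\}$, the functional $F$ is bounded below and $b,c$ are bounded.
- **(A.3)** $f,c,b$ are globally Lipschitz continuous in their arguments other than $t$, uniformly in $t$.
- **(A.4)** $x^\star_\omega$ and $x^\star_{\omega,\tau}$ exist. Their norms in $\mathcal X$, and the $L^\infty$ norms of their $z$-parts, are $\mathcal O(1)$.
- **(A.5)** $\min_{v\in\mathcal X_{h,p}}\|x^\star_{\omega,\tau}-v\|=\mathcal O(h^{\ell+1/2})$.

In [1], (A.4) and (A.5) are imposed before the parameters are chosen, and the choice is specified only up to constant factors. We accordingly take them to hold **for each admissible choice**, with constants that may depend on the choice. This matters because our analysis of the method with parameters $(\omega,\tau)$ invokes them at $(\omega/2,\tau)$.

One could instead impose them only for the single choice used in the computation. Section 3.4 proves the theorem under that reading as well if $p=0$ or $(1-9\zeta)\ell\le4$. In all other cases, it shows that the theorem is false under that reading.

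### 1.6 Outline

Section 2 treats the penalty and the barrier. Section 3 constructs the trial function and proves Theorem 1. The appendices concern only the single-choice reading and are not needed for Theorem 1.

## 2 The Unconstrained Problem

Throughout this section, $(\omega,\tau)$ is admissible and elements of $\mathcal X$ may depend on $h$.

### 2.1 The Penalty Term

The number $\sqrt{r(x)}$ is the norm of the pair $\big(c(\dot y,y,z,\cdot),\,b(y(t_1),\dots,y(t_M))\big)$ in $L^2(\Omega)^{n_c}\times\mathbb R^{n_b}$. By (A.3) and the embedding $H^1(\Omega)\hookrightarrow C^0(\overline\Omega)$, this pair is a Lipschitz function of $x$. So is $F$, by (A.3) and the Cauchy–Schwarz inequality. Hence there is a constant $L$ such that

$$
F(w)\le F(u)+L\|w-u\|,\qquad \sqrt{r(w)}\le\sqrt{r(u)}+L\|w-u\|
\tag{2.1}
$$

for all $u,w\in\mathcal X$.

**Lemma 1 (Perturbation).** *If $\|w-u\|=\mathcal O(\omega)$, then $F_\omega(w)\le F_{\omega/2}(u)+\mathcal O(\omega)$.*

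*Proof.* By (2.1), $F(w)\le F(u)+\mathcal O(\omega)$ and $r(w)\le2r(u)+\mathcal O(\omega^2)$. Divide the second inequality by $2\omega$ and add it to the first. ∎

### 2.2 The Barrier Term

**Lemma 2 (Removal of the Barrier).** *Suppose that*

$$
z_w\ge\tau\omega\mathbf 1,\qquad F_\omega(w)\le F(x^\star)+\mathcal O(\omega),\qquad F_{\omega,\tau}(x)\le F_{\omega,\tau}(w)+\mathcal O(\omega).
$$

*Then $F_\omega(x)\le F(x^\star)+\mathcal O(\omega)$.*

*Proof.* We have $\tau\Gamma(w)\le n_z|\Omega|\,\tau|\log(\tau\omega)|=\mathcal O(\omega)$, because $\nu>\eta$. Hence $F_{\omega,\tau}(x)\le F(x^\star)+\mathcal O(\omega)$.

By (A.4), we can fix numbers $\omega_0,\tau_0>0$ for which $F_{\omega_0,\tau_0}$ has a finite minimum $\mu$. For small $h$ we have $\omega\le\omega_0$ and $\theta:=\tau/\tau_0\le1/2$, so

$$
F_{\omega,\tau}(x)=(1-\theta)F_\omega(x)+\theta F_{\omega,\tau_0}(x)\ge(1-\theta)F_\omega(x)+\theta\mu .
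$$

Thus $(1-\theta)\big(F_\omega(x)-F(x^\star)\big)\le\theta\,(F(x^\star)-\mu)+\mathcal O(\omega)$. The claim follows because $\theta=\mathcal O(\omega)$. ∎

**Proposition 1 (Penalty-Barrier Minimizer).** *We have $F_\omega(x^\star_{\omega,\tau})\le F(x^\star)+\mathcal O(\omega)$.*

*Proof.* Let $w:=x^\star+(0,\tau\omega\mathbf 1)$. Since $r(x^\star)=0$, Lemma 1 gives $F_\omega(w)\le F(x^\star)+\mathcal O(\omega)$. Apply Lemma 2 with $x=x^\star_{\omega,\tau}$. ∎

## 3 Finite Element Method

### 3.1 The Discrete Problem

A mesh $\mathcal T_h$ is a finite partition of $\Omega$ into intervals of maximal length $h$. The space $\mathcal X_{h,p}$ consists of all $(y,z)$ that are polynomials of degree at most $p$ on each $T\in\mathcal T_h$, with $y$ continuous. The $z$-part may jump between elements.

As in [1], the discrete problem is to minimize $F_{\omega,\tau}$ over

$$
\mathcal X^{\omega,\tau}_{h,p}:=\Big\{x\in\mathcal X_{h,p}\ :\ z\ge\frac{\tau}{2L_\omega}\mathbf 1\Big\}.
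$$

Here $L_\omega$ is the Lipschitz bound for $F_\omega$ chosen in [1]. We use only that $L_\omega\ge1/\omega$. An element of this set is *$\epsilon$-optimal* if its value exceeds the infimum by at most $\epsilon$.

### 3.2 Positivity

Polynomials of degree at most $p$ form a finite-dimensional space. Scaling to the unit interval therefore gives a constant $C_p$ such that, for any such polynomial $q$ and any interval $T$,

$$
|T|\,\|\dot q\|_{L^k(T)}\le C_p\|q\|_{L^k(T)},\qquad k\in\{2,\infty\}.
\tag{3.1}
$$

**Lemma 3 (Elementwise Lift).** *Let $u\in\mathcal X$ with $z_u\ge0$, and let $v\in\mathcal X_{h,p}$. Then there is $v^+\in\mathcal X_{h,p}$ with $z_{v^+}\ge0$ and*

$$
\|v^+-v\|^2\le(1+2C_p)\,\|v\|\,\|u-v\| .
$$

*Proof.* Let $q$ be a component of $z_v$ on an element $T$. Put $q_-:=\max\{-q,0\}$ and $\delta:=\sup_Tq_-$. Define $v^+$ by replacing each such $q$ with $q+\delta\ge0$, leaving the $y$-part unchanged.

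The fundamental theorem of calculus, applied to $q_-^2$, gives

$$
\delta^2\le q_-(t)^2+2\int_Tq_-|\dot q|\qquad\text{for all }t\in T.
$$

Integrating over $t\in T$ and using (3.1), we obtain

$$
|T|\,\delta^2\le\|q_-\|_{L^2(T)}^2+2|T|\,\|q_-\|_{L^2(T)}\|\dot q\|_{L^2(T)}
\le(1+2C_p)\,\|q\|_{L^2(T)}\|q_-\|_{L^2(T)} .
$$

Since $z_u\ge0$, the function $q_-$ is at most the absolute value of the corresponding component of $z_u-z_v$. Sum over elements and components and apply the Cauchy–Schwarz inequality. ∎

### 3.3 Convergence

**Theorem 1 (Order of Convergence; [1, Thm. 3]).** *Assume (A.1)–(A.5) and let $(\omega,\tau)$ be admissible. Let $x_h^\epsilon$ be $\epsilon$-optimal for the discrete problem, with $\epsilon=\mathcal O(h^{\ell-\eta})$. Then*

$$
g_{\rm opt}=\mathcal O(h^\eta),\qquad r_{\rm feas}=\mathcal O(h^\eta).
$$

*Proof.* Let $u:=x^\star_{\omega/2,\tau}$ and let $v$ be its orthogonal projection onto $\mathcal X_{h,p}$. The choice $(\omega/2,\tau)$ is admissible, so (A.4) and (A.5) give

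$$
\|v\|\le\|u\|=\mathcal O(1),\qquad \|u-v\|=\mathcal O(h^{\ell+1/2})=\mathcal O(\omega^2).
$$

With $v^+$ from Lemma 3, the trial function

$$
w:=v^++(0,\tau\omega\mathbf 1)
$$

lies in $\mathcal X^{\omega,\tau}_{h,p}$ and satisfies $\|w-u\|=\mathcal O(\omega)$. Lemma 1, followed by Proposition 1 for $(\omega/2,\tau)$, gives

$$
F_\omega(w)\le F_{\omega/2}(u)+\mathcal O(\omega)\le F(x^\star)+\mathcal O(\omega).
$$

Moreover $F_{\omega,\tau}(x_h^\epsilon)\le F_{\omega,\tau}(w)+\epsilon$, and $\epsilon=\mathcal O(\omega)$ because $\ell-\eta>\eta$. Lemma 2 now yields

$$
F(x_h^\epsilon)+\frac{r(x_h^\epsilon)}{2\omega}\le F(x^\star)+\mathcal O(\omega).
$$

Since $r\ge0$, this gives $g_{\rm opt}=\mathcal O(\omega)$. Since $F$ is bounded below on $\{z\ge0\}$, it also gives $r_{\rm feas}=\mathcal O(\omega)$. Finally, $\omega\asymp h^\eta$. ∎

**Remark 1.** The proof does not use $x^\star_\omega$, the bounds on $b$ and $c$, or the $L^\infty$ bounds in (A.4). It also does not use the quasi-uniformity of the mesh required in [1]. An approximation error $\mathcal O(h^{2\eta})$ and a tolerance $\epsilon=\mathcal O(h^\eta)$ are enough.

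### 3.4 On the Choice of Parameters

The next two results decide when (A.4) and (A.5) may be restricted to the parameters used in the computation. They are proved in Appendices A and B.

**Proposition 2 (Sufficiency of One Choice).** *If $p=0$ or $(1-9\zeta)\ell\le4$, then Theorem 1 holds with (A.4) and (A.5) assumed only for the given choice $(\omega,\tau)$.*

**Proposition 3 (Failure for One Choice).** *Let $p\ge1$ and $(1-9\zeta)\ell>4$. There exist a problem satisfying (A.1)–(A.3), quasi-uniform meshes $\mathcal T_h$ for all small $h$, and an admissible choice satisfying (A.4) and (A.5), such that the exact discrete minimizers have $\limsup_{h\to0}h^{-\eta}g_{\rm opt}=\infty$.*

Thus the statement of [1, Thm. 3] cannot hold for all $\ell$ under the single-choice reading.

## 4 Conclusions

The convergence rate of PBF follows from an upper bound on the penalty-barrier functional at one trial function. No stability estimate for the barrier is needed. The only approximation-theoretic difficulty is to keep the trial function nonnegative, and an elementwise shift does this within the required accuracy.

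## Appendix A. Proof of Proposition 2

Take $u:=x^\star_{\omega,\tau}$, and form $v$, $v^+$ and $w$ as in Theorem 1. Lemma 2 and Proposition 1 use only the given choice of parameters. By Proposition 1 and (A.2), $r(u)=\mathcal O(\omega)$.

Suppose that $\|w-u\|=\mathcal O(\omega^{3/2})$. Then (2.1) gives $r(w)\le r(u)+\mathcal O(\omega^2)$, and hence

$$
F_\omega(w)\le F_\omega(u)+\mathcal O(\omega)\le F(x^\star)+\mathcal O(\omega).
$$

The proof then ends as before. Since $\|u-v\|$ and $\tau\omega$ are $\mathcal O(\omega^2)$, it remains to show that $\|v^+-v\|=\mathcal O(\omega^{3/2})$.

Each polynomial $q$ in the proof of Lemma 3 is now the $L^2(T)$-projection of a component of $z_u$. If $p=0$, then $q\ge0$ and $v^+=v$. In general, (A.4) and the equivalence of norms on polynomials give $\|q\|_{L^\infty(T)}=\mathcal O(1)$, uniformly in $T$. Repeating the proof of Lemma 3 with $q_-^3$ in place of $q_-^2$ gives

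$$
|T|\,\delta^3\le\int_Tq_-^3+3|T|\int_Tq_-^2|\dot q|\le(1+3C_p)\,\|q\|_{L^\infty(T)}\|q_-\|_{L^2(T)}^2 .
$$

Summation and Hölder's inequality yield

$$
\|v^+-v\|=\mathcal O\big(\|u-v\|^{2/3}\big)=\mathcal O\big(h^{(2\ell+1)/3}\big).
$$

The condition $(1-9\zeta)\ell\le4$ is equivalent to $(2\ell+1)/3\ge3\eta/2$, which completes the proof. ∎

## Appendix B. Proof of Proposition 3

The integrand below has three wells. On a sparse sequence of meshes, the continuous minimizer lies in the first well and is accurately approximated by polynomials, but not by nonnegative ones. The discrete minimizer then moves to the second well, where the objective is too large. The third well makes (A.5) hold on the remaining meshes.

**Meshes and parameters.** The hypothesis says that $3\eta/2>(2\ell+1)/3$. It implies $\ell>4$ and $\eta>2$. Let $\Omega=(0,1)$, $n_y=0$, $n_z=1$ and $b=0$.

For small $h$, let $\bar h$ be the power of two with $\bar h\le h<2\bar h$, and set

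$$
\omega:=\bar h^\eta,\qquad\tau:=\bar h^\nu,\qquad d:=\bar h^{(2\ell+1)/3}.
$$

Then

$$
\tau|\log h|=o(\omega),\qquad\omega^{3/2}=o(d),\qquad d^{3/2}\le h^{\ell+1/2}.
\tag{B.1}
$$

We consider only $h$ with $\tau\le\omega\le1/32$. Let $\mathcal T_h$ be the uniform mesh of width $\bar h$, with its first three elements replaced by $(0,h)$ and the two halves of $(h,3\bar h)$. These meshes are quasi-uniform, and they are uniform when $h=\bar h$.

**The problem.** Choose powers of two $h_1>h_2>\cdots$, each sufficiently small in terms of its index and its predecessors. Write $\omega_k,\tau_k,d_k$ for the values at $h_k$, let $\omega_0:=1$, and put

$$
a_k:=\sqrt{2\omega_k},\qquad\alpha_k:=\omega_{k-1},\qquad K_k:=k2^k/\alpha_k .
$$

We require in particular that $3h_k\le2^{-k}$, $\tau_k\le\alpha_k$ and $K_k\omega_k\le1/4$.

For $t\in I_k:=(2^{-k},2^{1-k})$, let $s$ be the fractional part of $t/h_k$. Writing $\chi$ for the indicator function of $(1/2,1)$, define

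$$
m_1:=(s-d_k)_+,\qquad m_2:=10+K_k\omega_k\,\chi(s),\qquad m_3:=20,
$$

$$
\begin{aligned}
\tilde f&:=\min\{|z-m_1|-1-\omega_k,\ \ |z-m_2|,\ \ |z-m_3|-2\},\\
\tilde c&:=\min\{|z-m_1|+a_k,\ \ |z-m_2|,\ \ |z-m_3|+2a_k,\ \ 2\}.
\end{aligned}
$$

Set $f:=\alpha_k\tilde f+(z-20)_+$ and $c:=\sqrt{\alpha_k}\,\tilde c$ on $I_k$. Assumptions (A.1)–(A.3) hold. The only feasible function is $z=m_2$, so $F(x^\star)=0$.

On $I_k$, the integrand of $F_{\omega,\tau}$ equals $\alpha_k\psi-\tau\log20$, where

$$
\psi=\phi+B,\qquad\phi:=\tilde f+\frac{\tilde c^2}{2\omega},\qquad B:=\frac{(z-20)_+-\tau\log(z/20)}{\alpha_k}.
$$

We use the following properties, with $\lambda:=\omega_k/\omega$.

- $B\ge\frac12(z-20)_+$, and $B$ vanishes only at $z=20$.
- The values of $\phi$ at $m_1,m_2,m_3$ are $\lambda-1-\omega_k$, $0$ and $4\lambda-2$.
- For $|z-m_i|\le1$, the $i$th entries of both minima are active. There $\phi$ increases in $|z-m_i|$ with slope at least $1$, and with slope at least $a_k/\omega$ if $i=1$.
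- At distance at least $1/2$ from all three $m_i$, we have $\phi\ge1/(8\omega)-2\ge2$.

**The continuous minimizer.** We obtain $\hat z:=z^\star_{\omega,\tau}$ by minimizing $\psi$ pointwise. Since $2^\eta>4$, there are three cases on $I_k$.

1. If $\bar h>h_k$, then $\lambda<1/4$. Both $\phi$ and $B$ are minimal at $20$, so $\hat z=20$.

2. If $\bar h<h_k$, then $\lambda>4$, and $\phi\ge2$ unless $|z-m_2|\le1$. Since $\tau\le\alpha_k$, we have $\psi(m_2)\le\log2$, and $|B'|\le1/9$ for $|z-m_2|\le1$. Hence $\hat z=m_2$.

3. If $\bar h=h_k$, then $\lambda=1$ and the three values of $\phi$ are $-\omega$, $0$, $2$. We drop the index $k$. Constants may depend on $k$ and $\alpha$, which are fixed before $h_k$.

   At $z=\max\{m_1,\tau a\}$ we have $\psi=-\omega+\mathcal O(\tau|\log h|)<0$. Thus $\hat z$ lies in the first well, where the slope of $\phi$ is at least $a/\omega=2/a$. By (B.1), $|\hat z-m_1|\le a\omega/2\le d/2$.

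   For $s\ge2d$ we have $m_1\ge d$. On $d/2\le z\le2$ we have $|B'|\le2\tau/(\alpha d)<2/a$. Hence $\hat z=m_1=s-d$ for $s\ge2d$. For $s<2d$ we have $|\hat z-(s-d)|\le2d$. Therefore
   $$
   \|\hat z-(s-d)\|_{L^2(I_k)}\le(2d)^{3/2}\le3h^{\ell+1/2}.
   $$

The third case occurs for at most one $k$. Outside that interval, $\hat z$ is constant on each element of $\mathcal T_h$. This proves (A.5). Also $0<\hat z\le20$, and $z^\star_\omega$ can be taken pointwise from $\{m_1,m_2,m_3\}$. This proves (A.4).

**The discrete minimizer.** Let $h=h_k$. The discrete problem decouples over the elements, and it has a minimizer $z_h$ by continuity and coercivity. On $I_j$ with $j<k$, case 2 gives $z_h=m_2$ and $f=0$. On $I_j$ with $j>k$, we have $f\ge-2\alpha_j\ge-2\omega_k$.

On an element of $I_k$, write $z_h=q(s)$ with $q$ a positive polynomial, and again drop the index $k$. Comparison with the constant $10$ gives

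$$
\int_0^1\psi(q(s))\,\mathrm ds\le(K+K^2/2+1)\,\omega .
\tag{B.2}
$$

Since $\psi\ge\frac12(z-20)_+-\omega$, the norm $\|q\|_{L^1(0,1)}$ is bounded. By the equivalence of norms, so is $\|q'\|_{L^\infty(0,1)}$.

Suppose that $q$ is at distance at least $1$ from all three $m_i$ at some point. It is then at distance at least $1/2$ on an interval whose length is bounded below. This contributes at least a constant multiple of $1/\omega$ to (B.2), which is impossible for small $h_k$. By continuity, $q$ therefore stays within distance $1$ of one and the same $m_i$.

The case $i=3$ is impossible, since then $\psi\ge2$.

Suppose that $i=1$. The polynomial $q-(s-d)$ is at least $d$ at $s=0$, so its $L^1(0,1)$ norm is at least $\gamma_pd$ for some $\gamma_p>0$. Since $\|m_1-(s-d)\|_{L^1(0,1)}=d^2/2$, we get

$$
\int_0^1\psi(q(s))\,\mathrm ds\ge-\omega+\frac2a\Big(\gamma_pd-\frac{d^2}2\Big).
$$

This contradicts (B.2), because $a\omega=o(d)$.

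Hence $i=2$ and $f=\alpha|q-m_2|$. Let $\kappa_p>0$ be the $L^1(0,1)$-distance from $\chi$ to the polynomials of degree at most $p$. Then $\int_0^1|q-m_2|\,\mathrm ds\ge\kappa_pK\omega$. Summing over all elements gives

$$
F(z_h)\ge2^{-k}\alpha_k\kappa_pK_k\omega_k-2\omega_k=(\kappa_pk-2)\,h_k^\eta .
$$

Since $F(x^\star)=0$, the ratio $g_{\rm opt}/h_k^\eta$ tends to infinity with $k$. ∎
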